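\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}

\begin{document}
\title{\bf Residual and Past Extropy, or Any Two Dynamic R\'enyi Entropies, Determine a Continuous Density up to One Exceptional Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The residual extropy of a lifetime does not in general determine its distribution, and the standard uniqueness theorems assume monotonicity. We prove that a second curve makes such assumptions unnecessary. Among distributions with a given range and a density continuous on it, any two finite residual or past R\'enyi entropy functions, differing in type or in order, determine the distribution. The only exception is that a truncated exponential density cannot be told from its mirror image. This includes the residual and past versions of extropy and of Shannon entropy. For a residual and a past function of the same order, we solve the problem without continuity: at most two distributions share the two functions, and we describe all such pairs. We also find exactly when one residual function determines a positive lifetime density, and we give applications to order statistics, coherent systems and record values.
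\end{abstract}

\section{Introduction}

Let $X$ be a random variable (RV) with density function (DF) $f$, cumulative distribution function (CDF) $F$ and survival function $\bF=1-F$. We call the open interval $(\ell,r)=\{t:0<F(t)<1\}$ the \emph{range} of $X$. Lifetimes are the main example, but we allow negative values so that time can be reversed. The extropy of Lad \emph{et al.} \cite{lad} has a residual version (REX), due to Qiu and Jia \cite{qiujia}, and a past version (PEX), studied in \cite{krishnan,kamari}:
\[
\mathfrak J(X;t)=-\frac12\int_t^r\Big(\frac{f(x)}{\bF(t)}\Big)^2dx,\qquad
\widetilde{\mathfrak J}(X;t)=-\frac12\int_\ell^t\Big(\frac{f(x)}{F(t)}\Big)^2dx .
\]

Both belong to a larger family. The R\'enyi entropy of order $\alpha>0$ is $\mathcal H_\alpha(X)=(1-\alpha)^{-1}\log\int f^\alpha$, and $\mathcal H_1(X)=-\int f\log f$ is the Shannon entropy. Whenever an order $\alpha$ is used for an RV, we assume that $\int f^\alpha<\infty$, or that $\int f|\log f|<\infty$ if $\alpha=1$.

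\begin{definition}\rm
The \emph{residual curve} and the \emph{past curve} of order $\alpha$ are
\[
N_\alpha(t)=\exp\mathcal H_\alpha(X\mid X>t),\qquad
M_\alpha(t)=\exp\mathcal H_\alpha(X\mid X\le t),\qquad \ell<t<r .
\]
Two curves are \emph{distinct} if they differ in type (residual or past) or in order.
\end{definition}

Thus $\mathfrak J=-1/(2N_2)$ and $\widetilde{\mathfrak J}=-1/(2M_2)$. The functions $\log N_1$ and $\log M_1$ are the residual entropy of Ebrahimi \cite{ebrahimi} and the past entropy of Di Crescenzo and Longobardi \cite{dl}.

The characterization problem asks whether such curves determine $F$. Ebrahimi \cite{ebrahimi} asserted that $N_1$ always does. Belzunce \emph{et al.} \cite{belzunce} noticed that the equation for the hazard rate can have two roots, and they proved uniqueness when $N_1$ is increasing. Asadi \emph{et al.} \cite{asadi} and Toomaj \emph{et al.} \cite{toomaj} obtained uniqueness results for R\'enyi entropy and extropy under monotonicity of the DF. Kayid \cite{kayid}, whose parallel treatment of the REX and the PEX prompted this work, gave the corresponding theorem for increasing residual extropy (IREX). Other known characterizations use the order statistics of every sample size \cite{qiujia,kamari}, or replace time by the quantile level \cite{nss}. See \cite{gupta,nanda} for further results and references.

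We show that any two curves are enough, with no assumption on their shape. There is one obstruction, a continuous analogue of the known Bernoulli example \cite[Counterexample 3.1]{nanda}.

\begin{definition}\rm
Two RVs form a \emph{mirror pair} if they have the same bounded range and, for some $c\neq0$, their DFs on it are proportional to $e^{-ct}$ and $e^{ct}$.
\end{definition}

On every subinterval, the conditional DFs of a mirror pair are reflections of each other. Hence the two RVs share all residual and past curves.

\begin{theorem}\label{main}
Let $X$ and $Y$ have the same range and DFs that are continuous on it. If $X$ and $Y$ share two distinct curves, then either $X\stackrel d=Y$ or they form a mirror pair.
\end{theorem}

The range may be unbounded, and the DFs may vanish inside it or be unbounded at its ends. One curve is not enough, even for Weibull, gamma or lognormal lifetimes (Example \ref{ex:one}). Continuity cannot be dropped either (Example \ref{ex:jump}). However, for the pair $(N_\alpha,M_\alpha)$, and so for the REX together with the PEX, we find all exceptions among arbitrary DFs (Theorem \ref{classify}). The two-root equation of \cite{belzunce} and the decomposition \eqref{decomp} below are known tools. To our knowledge, Theorems \ref{main} and \ref{classify} are new even for Shannon entropy.

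The remaining sections are arranged as follows. Section 2 collects the basic identities. Section 3 treats one and two residual curves. Section 4 combines a residual and a past curve, completes the proof of Theorem \ref{main}, and gives the classification. Section 5 applies the results to order statistics, coherent systems and records, and Section 6 concludes.

\section{Preliminaries}

We omit the index $\alpha$ when only one order is involved. The hazard rate and the reversed hazard rate are $\lambda=f/\bF$ and $\tau=f/F$.

\subsection{Differential equations for the curves}

Let $\Phi(x)=(x^\alpha-x)/(\alpha-1)$, with $\Phi(x)=x\log x$ if $\alpha=1$, and let $\psi(x)=\Phi(x)-x$. The function $\psi$ decreases strictly on $[0,1]$ from $0$ to $-1$ and increases strictly on $[1,\infty)$. Its positive zero is $\kappa=\alpha^{1/(\alpha-1)}$, with $\kappa=e$ if $\alpha=1$. The definitions of $N$ and $M$ are equivalent to
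\begin{equation}\label{def}
N\,\Phi(\bF/N)=\int_t^r\Phi(f),\qquad M\,\Phi(F/M)=\int_\ell^t\Phi(f).
\end{equation}
Put $K=e^{\mathcal H_\alpha(X)}=N(\ell+)$. Adding the two equations gives the decomposition (see \cite{dl} for $\alpha=1$ and \cite{kamari} for $\alpha=2$)
\begin{equation}\label{decomp}
M\,\Phi(F/M)+N\,\Phi(\bF/N)=K\,\Phi(1/K).
\end{equation}

For \emph{any} positive, locally absolutely continuous functions $N$ and $M$, differentiation gives, almost everywhere (a.e.),
\begin{equation}\label{defect}
\begin{aligned}
\big(N\Phi(\bF/N)\big)'+\Phi(f)&=(\bF/N)^\alpha\,[\psi(N\lambda)-N'],\\
\big(M\Phi(F/M)\big)'-\Phi(f)&=-(F/M)^\alpha\,[\psi(M\tau)+M'].
\end{aligned}
\end{equation}
The curves of $X$ are locally absolutely continuous, so they satisfy
\begin{equation}\label{ode}
N'=\psi(N\lambda),\qquad M'=-\psi(M\tau)\qquad\text{a.e.}
\end{equation}
If $f$ is continuous on the range, then the curves are $C^1$ and \eqref{ode} holds at every point.

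We also note that $\bF(t)/N(t)$ is the power mean of order $\alpha-1$ of $f(X)$ given $X>t$ (the geometric mean if $\alpha=1$). So $N(t)\lambda(t)$ is the ratio of $f(t)$ to a mean of the later values of $f$.

\subsection{The two roots}

For $s\ne0$, the equation $\psi(z)=\psi(e^{-s}z)$ has exactly one positive solution, namely
\[
z_\alpha(s)=\Big(\frac{\alpha(1-e^{-s})}{1-e^{-\alpha s}}\Big)^{1/(\alpha-1)}\quad(\alpha\neq1),\qquad
z_1(s)=\exp\Big(1-\frac{s}{e^s-1}\Big).
\]
Its reciprocal is a Stolarsky mean \cite{stolarsky} of $1$ and $e^{-s}$. With $z(0)=1$, the function $z$ is smooth and satisfies $z(-s)=e^{-s}z(s)$. Define
\[
m(s)=\frac s2-\log z(s),\qquad L(s)=z(s)-z(-s)=(1-e^{-s})z(s).
\]
Then $m$ is even and $L$ is odd. Values at $\pm\infty$ are understood as limits.

\begin{lemma}\label{roots}
\begin{itemize}
\item[(i)] $z$ increases strictly from $0$ to $\kappa$, and $m'$ increases strictly from $-1/2$ to $1/2$. In particular, $\log z$ is strictly concave and $m'(s)$ has the sign of $s$.
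\item[(ii)] For fixed $s>0$, $(\log z_\alpha)'(s)$ is strictly decreasing in $\alpha$.
\item[(iii)] For $c>0$, a DF proportional to $e^{\pm ct}$ on an interval of length $s/c$ has $e^{\mathcal H_\alpha}=L(s)/c$.
\item[(iv)] $L'(s)=-\psi(z(s))=\frac12(z(s)+z(-s))-m'(s)L(s)$. Hence $0<L'\le1$ on $\mathbb R$, $L'(0)=1$ and $L'(\pm\infty)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B(s)=s/(e^s-1)=(s/2)\coth(s/2)-s/2$. Since $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$, the derivative $B'$ increases strictly from $-1$ to $0$. Parts (i) and (ii) follow from the formulas for $z_\alpha$ and the identity
\[
(\log z_\alpha)'(s)=-\int_0^1B'\big((1-y+y\alpha)s\big)\,dy .
\]
Part (iii) is a direct integration. For the DF proportional to $e^{-t}$ on $(0,r)$ with $r<\infty$, it gives $N(t)=L(r-t)$ and $N(t)\lambda(t)=z(r-t)$. So \eqref{ode} yields $L'=-\psi(z)$ for $s>0$, and both sides are even and continuous. The second formula in (iv) comes from differentiating $L(s)=2\sinh(s/2)e^{-m(s)}$.
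\end{proof}

\subsection{Comparing two distributions}

Let $Y$ have DF $g$, CDF $G$ and the same range as $X$. Put
\[
u=\log(F/G),\qquad v=\log(\bG/\bF),\qquad \theta=u+v .
\]
Then $u'=\tau_X-\tau_Y$, $v'=\lambda_X-\lambda_Y$ and $v(\ell+)=u(r-)=0$. The conditions $F>G$, $u>0$ and $v>0$ are equivalent, and under them
\begin{equation}\label{coords}
F=\frac{1-e^{-v}}{1-e^{-\theta}},\qquad G=e^{-u}F,\qquad
\bG=\frac{1-e^{-u}}{1-e^{-\theta}},\qquad \bF=e^{-v}\bG .
\end{equation}
In particular, suppose that $v'=-u'=c$ for a constant $c>0$. Then the range is bounded, $v=c(t-\ell)$ and $u=c(r-t)$, so $X$ and $Y$ form a mirror pair.

Where $(f,g)\ne(0,0)$, define in $[-\infty,\infty]$
\[
h=\log\frac fg,\qquad \rho=\log\frac{\lambda_X}{\lambda_Y}=h+v,\qquad
\sigma=\log\frac{\tau_X}{\tau_Y}=h-u=\rho-\theta .
\]
The signs of $\rho$ and $\sigma$ are those of $v'$ and $u'$. If $X$ and $Y$ share $N$, then $\psi(N\lambda_X)=\psi(N\lambda_Y)$ by \eqref{ode}. Therefore, where $v'\ne0$,
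\begin{equation}\label{res}
N\lambda_X=z(\rho),\quad N\lambda_Y=z(-\rho),\quad Nv'=L(\rho),\quad N'=-L'(\rho).
\end{equation}
Likewise, if they share $M$, then where $u'\neq0$,
\begin{equation}\label{past}
M\tau_X=z(\sigma),\quad M\tau_Y=z(-\sigma),\quad Mu'=L(\sigma),\quad M'=L'(\sigma).
\end{equation}
These relations hold a.e.\ on the stated sets, and at every point of them when $f$ and $g$ are continuous.

\section{Results on Residual Extropy and Entropy}

We first determine when a single curve is enough. The sufficiency part below is the argument of \cite{belzunce,kayid}. The necessity part shows that their monotonicity condition is essentially the only possible one.

\begin{theorem}\label{one}
Consider the distributions with range $(0,r)$ whose DF is positive a.e.\ on it. A member $X$ of this class is the only one with residual curve $N$ if and only if the set $A_0=\{t:-1<N'(t)<0\}$ has measure zero. Otherwise uncountably many members share $N$. If $f$ is positive and continuous on $(0,r)$, uniqueness in this class holds if and only if $N$ is nondecreasing (IREX, when $\alpha=2$) or $X$ is uniform.
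\end{theorem}

\begin{proof}
Outside $A_0$, the equation $\psi(x)=N'(t)$ has at most one positive root. So if $A_0$ is null, \eqref{ode} determines $\lambda$ a.e.

Otherwise, choose $t_0<r$ such that $A_0\cap(0,t_0)$ has positive measure, and let $A$ be any measurable subset of it. On $A$, let $N\mu$ be the root of $\psi(x)=N'$ other than $N\lambda$; it lies in $(0,\kappa)$. Off $A$, let $\mu=\lambda$. Then $\bG(t)=\exp(-\int_0^t\mu)$ is a survival function. The ratio $\bG/\bF$ lies between two positive constants and is constant on $[t_0,r)$. The DF $g$ is bounded on $A$ and equals $(\bG/\bF)f$ off $A$, so $\Phi(g)$ is integrable. By \eqref{defect}, the function $N\Phi(\bG/N)-\int_t^r\Phi(g)$ is constant. It vanishes at $t_0$, where the two residual distributions agree. Hence $G$ has residual curve $N$. Sets $A$ that differ in positive measure give different distributions.

If $f$ is positive and continuous, then $N'$ is continuous and $N'\ge-1$. So $A_0$ is null exactly when $N'\ge0$ throughout or $N'\equiv-1$. In the second case $\lambda=1/N=1/(N(0)-t)$, which is the hazard rate of a uniform distribution.
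\end{proof}

\begin{example}\label{ex:one}\rm
The second DF can often be taken continuous. Let $X$ be lognormal, or Weibull or gamma with shape parameter greater than one. Then $N\lambda$ tends to $0$ at the origin and is at least $1$ at the mode. Let $t_0$ be the first point with $N\lambda=1$, and take $A=(0,t_0)$ above. The two roots meet at $t_0$, so $g$ is positive and continuous on $(0,\infty)$. For extropy, this lifetime has hazard rate $-4\mathfrak J(X;t)-\lambda(t)$ before $t_0$ and $\lambda(t)$ afterwards. It has the same REX as $X$ at all ages.
\end{example}

A second order, for instance the residual entropy in addition to the REX, removes this freedom.

\begin{theorem}\label{tworesidual}
Let $X$ and $Y$ have the same range and DFs continuous on it. If they share $N_\alpha$ and $N_\beta$, where $\alpha\ne\beta$, then $X\stackrel d=Y$ or they form a mirror pair. The same holds for $M_\alpha$ and $M_\beta$.
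\end{theorem}

\begin{proof}
Suppose that $F\ne G$, and put $c=v'$. After exchanging $X$ and $Y$ if necessary, the open set $\{c>0\}$ has a component $I$. On $I$, the function $\rho$ is continuous with values in $(0,\infty]$, and \eqref{res} holds for both orders.

Let $Q=\log(L_\alpha/L_\beta)=\log(z_\alpha/z_\beta)$. By Lemma \ref{roots}(ii), $Q'\ne0$ on $(0,\infty)$. On a subinterval of $I$ where $\rho$ is finite we have $Q(\rho)=\log(N_\alpha/N_\beta)$, so $\rho$ is $C^1$. For each order, $N'/N=-cL'(\rho)/L(\rho)$. Differentiating therefore gives $Q'(\rho)\rho'=-cQ'(\rho)$, that is, $\rho'=-c$. From $c=L(\rho)/N$ we then get
\[
c'=L'(\rho)(\rho'+c)/N=0 .
\]
Thus $\rho$ is affine on every component of $I\cap\{\rho<\infty\}$, and it cannot tend to infinity at a point of $I$. So $\rho$ is either finite throughout $I$ or infinite throughout $I$. In the second case $N'=0$ and $c=\kappa/N$. In both cases $c$ is a positive constant on $I$, and continuity forces $I=(\ell,r)$.

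Now $\rho\equiv\infty$ would mean $g\equiv0$. Hence $\rho=c(r_0-t)$ for some finite $r_0\ge r$, and
\[
\lambda_X=\frac{c}{1-e^{-\rho}},\qquad \lambda_Y=\frac{c}{e^\rho-1}.
\]
A hazard rate is not integrable at $r$, so $r_0=r$. Also $\ell$ is finite, because $v'=c$ and $v(\ell+)=0$. These are the hazard rates of a mirror pair. For past curves, apply the result to $-X$ and $-Y$.
\end{proof}

\section{Results on Residual and Past Extropy Together}

\subsection{Continuous densities and arbitrary orders}

The next theorem and Theorem \ref{tworesidual} together prove Theorem \ref{main}. The key step is to show that sharing a residual and a past curve forces the likelihood ratio to be monotone.

\begin{theorem}\label{mixed}
Let $X$ and $Y$ have the same range and DFs continuous on it. If they share $N_\alpha$ and $M_\beta$ for some $\alpha,\beta>0$, then $X\stackrel d=Y$ or they form a mirror pair.
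\end{theorem}

\begin{proof}
Write $N=N_\alpha$ and $M=M_\beta$, and suppose that $F\neq G$. Consider the open sets
\[
U=\{t:(u',v')\ne(0,0)\},\qquad O=\{t:u'v'\ne0\}.
\]
The set $U$ is not empty, and $h$ is continuous from $U$ to $[-\infty,\infty]$. Put
\[
a=\log\frac{\sqrt{\bF\,\bG}}{N},\qquad b=\log\frac{\sqrt{FG}}{M},\qquad \chi=\log\sqrt{fg}.
\]
The functions $a$ and $b$ are $C^1$. By \eqref{res}, \eqref{past} and Lemma \ref{roots}(iv),
\begin{equation}\label{ab}
\begin{aligned}
a'&=-m_\alpha'(\rho)v',& a&=\chi+m_\alpha(\rho)&&\text{where }v'\ne0,\\
b'&=m_\beta'(\sigma)u',& b&=\chi+m_\beta(\sigma)&&\text{where }u'\ne0.
\end{aligned}
\end{equation}
The formulas containing $\chi$ require $h$ to be finite; those for $a'$ and $b'$ do not.

\medskip\noindent\emph{Step 1: $h$ is finite and monotone on each component of $U$.} Define
\[
\Gamma(x,t)=m_\alpha(x+v(t))-m_\beta(x-u(t))-a(t)+b(t).
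\]
Setting $\Gamma(\pm\infty,t)=\pm\theta/2+\log(\kappa_\beta/\kappa_\alpha)-a+b$ makes $\Gamma$ and $\partial_t\Gamma$ continuous on $[-\infty,\infty]\times(\ell,r)$. We claim that $\Gamma(h(t),t)=0$ on $O$. For finite $h$ this follows from \eqref{ab}. For $h=\infty$ it follows from $N\lambda_X=\kappa_\alpha$ and $M\tau_X=\kappa_\beta$, and for $h=-\infty$ from the same equations for $Y$. Moreover, on $O$,
\[
(\partial_t\Gamma)(h(t),t)=2P(t),\qquad\text{where}\quad P=m_\alpha'(\rho)v'+m_\beta'(\sigma)u'>0 .
\]
Let $t_0\in O$. If $h(t_1)=h(t_2)=x$ for two points close to $t_0$, then Rolle's theorem gives a zero of $\partial_t\Gamma(x,\cdot)$ between them, contrary to $P(t_0)>0$. So $h$ is locally injective on $O$. Being continuous, it is strictly monotone on each component of $O$, and hence finite there.

On $U\setminus O$, exactly one of $\rho$ and $\sigma$ is zero. So $h$ is finite there as well, and the continuous function
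\[
W=(\partial_x\Gamma)(h(t),t)=m_\alpha'(\rho)-m_\beta'(\sigma)
\]
does not vanish on $U\setminus O$. On $O\cap\{W\ne0\}$, the implicit function theorem shows that $h$ is $C^1$ with
\begin{equation}\label{hprime}
h'=-2P/W .
\end{equation}
Define $\varepsilon=-\operatorname{sign}W$ on $\{W\ne0\}$. On $O$, define $\varepsilon=1$ where $h$ increases and $\varepsilon=-1$ where it decreases. These two open sets cover $U$, and by \eqref{hprime} the definitions agree on their intersection. Hence $\varepsilon$ is constant on each component $I$ of $U$.

Suppose that $\varepsilon=-1$ on $I$; the other case is symmetric. At a point of $I\setminus O$, either $h=-v$ and $v'=0$, or $h=u$ and $u'=0$. The critical values of a $C^1$ function of one variable form a null set, so $h(I\setminus O)$ is null. Assume that $h(t_1)<h(t_2)$ for some $t_1<t_2$ in $I$, and choose $y\notin h(I\setminus O)$ strictly between these values. The last point $t<t_2$ with $h(t)=y$ lies in $O$, and $h>y$ on $(t,t_2]$. This contradicts $\varepsilon=-1$. So $h$ is nonincreasing on $I$.

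\medskip\noindent\emph{Step 2: $U=(\ell,r)$.} Suppose that a component $I$ of $U$ has an endpoint $t_0\in(\ell,r)$. Then $\lambda_X=\lambda_Y$ and $\tau_X=\tau_Y$ at $t_0$. If $f(t_0)=g(t_0)=0$, then $N\lambda_X$, $N\lambda_Y$, $M\tau_X$ and $M\tau_Y$ are all less than $1$ near $t_0$. Since $\psi_\alpha$ and $\psi_\beta$ are injective on $[0,1]$, we get $u'=v'=0$ near $t_0$, which is impossible. So the rates are positive at $t_0$, and $F/\bF=\lambda_X/\tau_X=G/\bG$ there. Thus $F(t_0)=G(t_0)$ and $f(t_0)=g(t_0)>0$.

It follows that $F=G$ at both ends of $I$, whether or not they are interior to the range. Also, $h$ is monotone on $I$ and tends to $0$ at $t_0$. Hence $f-g$ has one sign on $I$ and has integral zero over $I$. This gives $F=G$ on $I$, contrary to $I\subset U$.

\medskip\noindent\emph{Step 3: $O=(\ell,r)$.} By Steps 1 and 2, $f$ and $g$ are positive. After exchanging $X$ and $Y$ if necessary, $h$ is nonincreasing on the whole range. Therefore
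\[
\bF(t)=\int_t^re^hg\le e^{h(t)}\bG(t).
\]
This says that $\rho(t)\ge0$, with equality exactly when $h$ is constant on $[t,r)$. Since $\rho\equiv0$ would give $F=G$, the zero set of $\rho$ is empty or has the form $[t_1,r)$ with $t_1>\ell$.

Assume the latter. Letting $t\uparrow t_1$ in \eqref{res} gives $N(t_1)\lambda_X(t_1)=1$. On $(t_1,r)$, $h$ is constant and $u'\ne0$, so \eqref{ab} gives
\[
\chi'=\big(b-m_\beta(h-u)\big)'=2m_\beta'(\sigma)u'>0 .
\]
Thus $f=e^{\chi+h/2}$ is strictly increasing on $[t_1,r)$. The power mean $\bF(t_1)/N(t_1)$ then exceeds $f(t_1)$, which contradicts $N(t_1)\lambda_X(t_1)=1$. Hence $\rho>0$ throughout.

Replacing $(X,Y)$ by $(-Y,-X)$ reverses time, exchanges $\alpha$ with $\beta$, $u$ with $v$ and $\rho$ with $-\sigma$, and keeps $h$ nonincreasing. So $\sigma<0$ throughout as well.

\medskip\noindent\emph{Step 4: $v'=-u'$ is constant.} Put $c=v'>0$, $d=-u'>0$ and $s=-\sigma>0$. Now $W=m_\alpha'(\rho)+m_\beta'(s)>0$. With $w=m_\alpha'(\rho)/W\in(0,1)$, equation \eqref{hprime} becomes
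\[
h'=-2\big(wc+(1-w)d\big).
\]
We differentiate $c=L_\alpha(\rho)/N$ and $d=L_\beta(s)/M$, using $\rho'=h'+c$, $s'=-h'-d$, $N'=-L_\alpha'(\rho)$ and $M'=L_\beta'(s)$. This gives
\begin{equation}\label{cd}
c'=p\,(c-d),\qquad d'=q\,(c-d),
\end{equation}
where
\[
p=\frac{2(1-w)L_\alpha'(\rho)}{N}>0,\qquad q=\frac{2wL_\beta'(s)}{M}>0 .
\]
So $c-d$ solves a homogeneous linear equation, and it vanishes either everywhere or nowhere. In the first case $c=d$ is constant by \eqref{cd}, and $X$ and $Y$ form a mirror pair.

It remains to exclude the second case. The reversal used in Step 3 exchanges $c$ and $d$, so we may assume that $c<d$. Then $\theta'=c-d<0$. Since $v$ increases from $0$ and $u$ decreases to $0$, we have $0<v<\theta$. Hence $v(r-)$ is finite and positive, and $h=\rho-v>-\theta$ has a finite limit $h(r-)$. It follows that $e^{-v}=\bF/\bG\to e^{h(r-)}$ as $t\uparrow r$. Therefore
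\[
\rho\to0,\qquad s=\theta-\rho\to v(r-)>0,\qquad w\to0 .
\]
Because $N$ decreases and $M$ increases, $p$ stays away from zero near $r$, while $q\to0$. The equation $(d-c)'=(p-q)(d-c)$ then shows that $d-c$ increases near $r$, so $d-c\ge\delta$ there for some $\delta>0$. Finally,
\[
\frac p{\lambda_X}=\frac{2(1-w)L_\alpha'(\rho)}{z_\alpha(\rho)}\longrightarrow2 .
\]
Thus $p$, like $\lambda_X$, is not integrable at $r$. Now $c'\le-\delta p$ gives $c\to-\infty$, which contradicts $c>0$.
\end{proof}

\subsection{Arbitrary densities and equal orders}

We now fix one order $\alpha$ and drop continuity. The case $\alpha=2$, where $L(s)=2\tanh(s/2)$, is that of the REX and the PEX. We begin with an algebraic lemma.

\begin{lemma}\label{four}
Let $0<G<F<1$ and $K>0$ be numbers, and define $u$, $v$ and $\theta$ as in Section 2.3.
\begin{itemize}
\item[(i)] Positive numbers $N$ and $M$ satisfy \eqref{decomp} for both $F$ and $G$ if and only if
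\begin{equation}\label{NM}
N=K\,L(u)/L(\theta),\qquad M=K\,L(v)/L(\theta).
\end{equation}
\item[(ii)] For these $N$ and $M$, the system
\begin{equation}\label{system}
\psi(Nf/\bF)=\psi(Ng/\bG),\qquad \psi(Mf/F)=\psi(Mg/G)
\end{equation}
has exactly four solutions $(f_i,g_i)\in[0,\infty)^2$, $i=0,1,2,3$. They depend continuously on $(F,G)$ and satisfy
\[
0=f_0<f_1<f_2<f_3\le\kappa^2/K,\qquad 0=g_0<g_3<g_2<g_1\le\kappa^2/K .
\]
The invertible linear map $(f,g)\mapsto K(f/F-g/G,\ f/\bF-g/\bG)$ sends them to
\begin{equation}\label{V}
\begin{aligned}
V_0&=(0,0),& V_1&=\big(-L(\theta)^2/L(v),\,0\big),\\
V_2&=\big(-L(\theta),\,L(\theta)\big),& V_3&=\big(0,\,L(\theta)^2/L(u)\big).
\end{aligned}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The two equations are linear in $(M^{1-\alpha},N^{1-\alpha})$, or in $(\log M,\log N)$ if $\alpha=1$. Their determinant is a nonzero multiple of $(F\bG)^\alpha-(G\bF)^\alpha>0$, so there is at most one solution. The mirror pair with $c=L(\theta)/K$ on $(0,\theta/c)$ has $e^{\mathcal H_\alpha}=K$, and its CDFs equal $F$ and $G$ at time $v/c$. Its curves at that time therefore solve the equations. By Lemma \ref{roots}(iii) they are given by \eqref{NM}.

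(ii) From \eqref{coords} and \eqref{NM},
\begin{equation}\label{bounds}
\frac GM<\frac FM=\frac{z(\theta)}{Kz(v)}\le\frac\kappa K,\qquad
\frac{\bF}N<\frac{\bG}N=\frac{z(\theta)}{Kz(u)}\le\frac\kappa K .
\end{equation}
One solution is $(0,0)$. For any other, $\rho$ and $\sigma=\rho-\theta$ are defined. If $\rho=0$, the first equation holds automatically, and the second holds exactly for
\[
(f_1,g_1)=\big(Fz(-\theta),\,Gz(\theta)\big)/M .
\]
In the same way, $\sigma=0$ gives exactly
\[
(f_3,g_3)=\big(\bF z(\theta),\,\bG z(-\theta)\big)/N .
\]
If $\rho\ne0$ and $\sigma\ne0$, the system is equivalent to
\[
(f,g)=\big(\bF z(\rho),\,\bG z(-\rho)\big)/N=\big(Fz(\sigma),\,Gz(-\sigma)\big)/M .
\]
By \eqref{coords} and \eqref{bounds}, the choice $\rho=u$, $\sigma=-v$ makes both expressions equal to
\[
(f_2,g_2)=(e^{-v},e^{-u})\,z(\theta)/K .
\]
There is no other choice. Indeed, $R(x)=z(x)/z(x-\theta)$ is strictly decreasing on $(-\infty,\infty]$, since $\log z$ is strictly concave. If $f>0$, then $R(\rho)=NF/(M\bF)=R(u)$. If $g>0$, then $R(-\sigma)=M\bG/(NG)=R(v)$. Either equation gives $\rho=u$.

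The inequalities follow from the monotonicity of $z$ and from \eqref{bounds}. Finally, the image of each nonzero solution is $K(L(\sigma)/M,\,L(\rho)/N)$, which gives \eqref{V}.
\end{proof}

\begin{theorem}\label{classify}
Let $X$ and $Y$ have the same range, different distributions and arbitrary DFs, and suppose that they share $N_\alpha$ and $M_\alpha$. Put $K=e^{\mathcal H_\alpha(X)}$. After exchanging $X$ and $Y$ if necessary, $(u,v)$ is a locally absolutely continuous path in $(0,\infty)^2$ such that
\begin{equation}\label{path}
K(u',v')\in\{V_0,V_1,V_2,V_3\}\ \text{ a.e.},\qquad v(\ell+)=0,\qquad u(r-)=0 .
\end{equation}
Conversely, for any $K>0$, every such path on an open interval defines through \eqref{coords} two different distributions that share $N_\alpha$ and $M_\alpha$. The common curves are given by \eqref{NM}.
\end{theorem}

\begin{proof}
The constant $K=N(\ell+)$ is the same for $X$ and $Y$. After an exchange if necessary, the set $\{F>G\}$ has a component $(t_1,t_2)$. By \eqref{decomp} and Lemma \ref{four}(i), the relations \eqref{NM} hold on it. By \eqref{ode}, the system \eqref{system} holds a.e. Lemma \ref{four}(ii) then gives the inclusion in \eqref{path} on $(t_1,t_2)$. In particular, $u$ is positive and nonincreasing there, and $v$ is positive and nondecreasing. If $t_1>\ell$, then $u(t_1)=0$, which is impossible. If $t_2<r$, then $v(t_2)=0$, which is also impossible. Hence $(t_1,t_2)=(\ell,r)$.

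Conversely, take a path satisfying \eqref{path}. Define $F$ and $G$ by \eqref{coords}, and $N$ and $M$ by \eqref{NM}. By Lemma \ref{four}(ii), $(f,g)=(F',G')$ is a.e.\ one of the four solutions of \eqref{system}. So $f$ and $g$ are nonnegative and bounded. As $t\downarrow\ell$, we have $v\to0$ while $u$ stays away from zero, so $F$, $G$ and $M$ tend to $0$. Similarly, $\bF$, $\bG$ and $N$ tend to $0$ as $t\uparrow r$. Thus $F$ and $G$ are CDFs with range $(\ell,r)$.

By Lemma \ref{four}(i), equation \eqref{decomp} holds for both CDFs. Differentiating it and using \eqref{defect}, we obtain
\[
(\bF/N)^\alpha[\psi(N\lambda_X)-N']-(F/M)^\alpha[\psi(M\tau_X)+M']=0\quad\text{a.e.},
\]
together with the corresponding equation for $G$. By \eqref{system}, the square brackets are the same in both equations. Since $F\bG\ne G\bF$, both brackets vanish. So $M\Phi(F/M)$ and $-N\Phi(\bF/N)$ are primitives of $\Phi(f)$. By \eqref{bounds}, the first tends to $0$ at $\ell$ and the second tends to $0$ at $r$. In view of \eqref{decomp}, the improper integral of $\Phi(f)$ converges. It converges absolutely, because $f$ is bounded and hence $\Phi(f)\le Cf$ for a constant $C$. This proves \eqref{def} for $F$. The same argument proves it for $G$.
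\end{proof}

The three nonzero velocities have a simple meaning. Along $V_1$ the two survival functions are proportional, along $V_3$ the two CDFs are proportional, and along $V_2$ the two odds are proportional.

\begin{corollary}\label{two}
Fix a range and an order $\alpha$.
\begin{itemize}
\item[(i)] At most two distributions have the same $N_\alpha$ and $M_\alpha$.
\item[(ii)] If there are two, their DFs are essentially bounded, and one is smaller than the other in both the hazard rate order and the reversed hazard rate order.
\item[(iii)] If there are two and at least one of the DFs is continuous on the range, they form a mirror pair.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{classify}, two different CDFs with the same curves differ at every point of the range. For fixed $t$, the left side of \eqref{decomp} is strictly convex in $F(t)$, so that equation has at most two roots. This proves (i). Part (ii) follows from Lemma \ref{four}(ii), since $\bG/\bF=e^v$ and $G/F=e^{-u}$ are nondecreasing.

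For (iii), suppose that $f$ is continuous; the argument for $g$ is the same. The four sets $\{t:f(t)=f_i(t)\}$ are disjoint and closed in $(\ell,r)$. Their union has full measure, so it is the whole range. By connectedness, one of the sets is the whole range. Neither $u$ nor $v$ is constant, so the velocity is $V_2$ a.e. Then $\theta$ is constant and $v'=-u'=L(\theta)/K$, which gives a mirror pair.
\end{proof}

\begin{example}\label{ex:jump}\rm
Let the path run from $(u,v)=(1,0)$ to $(1,1)$ with velocity $V_3$, and then to $(0,1)$ with velocity $V_1$. Both parts take finite time. Theorem \ref{classify} gives two bounded lifetimes with the same $N_\alpha$ and $M_\alpha$. Each DF is positive and is smooth except for one jump. They do not form a mirror pair, so continuity is needed in Theorem \ref{main}.
\end{example}

\begin{remark}\rm
For extropy, \eqref{decomp} is a quadratic equation, with roots
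\[
F=\frac{M\pm\sqrt{MN(M+N-K)/K}}{M+N}.
\]
The sign is undetermined on each interval between zeros of $M+N-K$, so this formula alone can leave many candidates for $F$. Corollary \ref{two} shows that at most two of them have the given REX and PEX. If $f$ is continuous on the range and $X$ is not a member of a mirror pair, exactly one does.
\end{remark}

\section{Applications to Order Statistics, Systems and Records}

Let $T_X$ be the lifetime of a coherent system with signature $(s_1,\ldots,s_n)$ and $n$ independent components distributed as $X$. This includes the order statistics $X_{i:n}$. The CDF of $T_X$ is $D(F)$, where (see \cite{samaniego})
\[
D'(x)=\sum_{i=1}^ns_i\,i\binom ni x^{i-1}(1-x)^{n-i}.
\]
The $n$-th upper $k$-record value has a CDF of the same form, with (see \cite{dk})
\[
D'(x)=\frac{k^n}{(n-1)!}(1-x)^{k-1}[-\log(1-x)]^{n-1}.
\]
For these lifetimes, the exception in Theorem \ref{main} disappears when the parent DF is bounded.

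\begin{theorem}
Let $X$ and $Y$ have the same range and DFs continuous on it, and let $f$ be bounded. Let $T$ denote a fixed coherent system with $n\ge2$ components, or the $n$-th upper $k$-record with $(n,k)\ne(1,1)$. If $T_X$ and $T_Y$ share two distinct curves, for example the REX and the PEX, then $X\stackrel d=Y$.
\end{theorem}

\begin{proof}
We first show that $D'$ tends to zero at $0$ or at $1$. For records this is clear from the formula. For a system, $D'(0)=ns_1$ and $D'(1)=ns_n$. If both were positive, the system would have a cut set and a path set with one element each. Every path set meets every cut set, so these would be the same component. All other components would then be irrelevant, contrary to coherence.

Since $f$ is bounded, the DF $D'(F)f$ of $T_X$ tends to zero at one end of the range. So $T_X$ is not a member of a mirror pair. The DFs of $T_X$ and $T_Y$ are continuous on the range, and Theorem \ref{main} gives $D(F)=D(G)$. As $D$ is strictly increasing, $F=G$.
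\end{proof}

The characterizations in \cite{qiujia,kamari} use order statistics of every sample size. For extreme order statistics and positive DFs, the whole curves at two sample sizes are enough. No continuity is needed, and there is no exception.

\begin{theorem}
Let $X$ and $Y$ have the same range and DFs positive a.e.\ on it. If $X_{1:n}$ and $Y_{1:n}$ share $N_\alpha$ for two values of $n\geq1$, then $X\stackrel d=Y$. The same holds for $X_{n:n}$, $Y_{n:n}$ and $M_\alpha$.
\end{theorem}

\begin{proof}
Let $N^{(1)}$ and $N^{(2)}$ be the shared curves for the sizes $n_1\ne n_2$, and let $A=\{\lambda_X\ne\lambda_Y\}$. The hazard rate of $X_{1:n}$ is $n\lambda_X$, so $\rho$ does not depend on $n$. By \eqref{res}, a.e.\ on $A$,
\[
n_jN^{(j)}\lambda_X=z(\rho),\qquad (N^{(j)})'=-L'(\rho),\qquad j=1,2 .
\]
Hence $n_1N^{(1)}-n_2N^{(2)}$ vanishes a.e.\ on $A$. A locally absolutely continuous function has derivative zero a.e.\ on its zero set, so $(n_1-n_2)L'(\rho)=0$ a.e.\ on $A$. But $\rho$ is finite a.e., and then $L'(\rho)>0$. Thus $A$ is null. The second statement follows by reversing time.
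\end{proof}

\section{Conclusion}

One residual curve determines a positive continuous lifetime DF, among all a.e.\ positive DFs on the same range, only if the curve is nondecreasing or the distribution is uniform. Any two distinct residual or past curves determine a DF among the continuous DFs on the same range, except for mirror pairs. For a residual and a past curve of equal order, and in particular for the REX and the PEX, Theorem \ref{classify} lists every exception without assuming continuity. We have not classified the discontinuous exceptions for unequal orders. We have also not studied how stable the reconstruction is when the curves are estimated from data, which would be needed to build goodness-of-fit tests on two curves.

\begin{thebibliography}{99}
\bibitem{asadi} M. Asadi, N. Ebrahimi and E. S. Soofi, Dynamic generalized information measures, \emph{Statist. Probab. Lett.} 71 (2005), 85--98.
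\bibitem{belzunce} F. Belzunce, J. Navarro, J. M. Ruiz and Y. del Aguila, Some results on residual entropy function, \emph{Metrika} 59 (2004), 147--161.
\bibitem{dl} A. Di Crescenzo and M. Longobardi, Entropy-based measure of uncertainty in past lifetime distributions, \emph{J. Appl. Probab.} 39 (2002), 434--440.
\bibitem{dk} W. Dziubdziela and B. Kopoci\'nski, Limiting properties of the $k$-th record values, \emph{Zastos. Mat.} 15 (1976), 187--190.
\bibitem{ebrahimi} N. Ebrahimi, How to measure uncertainty in the residual life time distribution, \emph{Sankhy\=a Ser. A} 58 (1996), 48--56.
\bibitem{gupta} R. C. Gupta and H. C. Taneja, Entropy and residual entropy functions and some characterization results, \emph{Pak. J. Stat. Oper. Res.} 8 (2012), 605--617.
\bibitem{kamari} O. Kamari and F. Buono, On extropy of past lifetime distribution, arXiv:2009.02056 (2020).
\bibitem{kayid} M. Kayid, Further results involving residual and past extropy with their applications, arXiv:2406.14985 (2024).
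\bibitem{krishnan} A. S. Krishnan, S. M. Sunoj and N. U. Nair, Some reliability properties of extropy for residual and past lifetime random variables, \emph{J. Korean Statist. Soc.} 49 (2020), 457--474.
\bibitem{lad} F. Lad, G. Sanfilippo and G. Agr\`o, Extropy: complementary dual of entropy, \emph{Statist. Sci.} 30 (2015), 40--58.
\bibitem{nanda} A. K. Nanda and S. Chowdhury, Shannon's entropy and its generalizations towards statistics, reliability and information science during 1948--2018, arXiv:1901.09779 (2019).
\bibitem{nss} A. K. Nanda, P. G. Sankaran and S. M. Sunoj, R\'enyi's residual entropy: a quantile approach, \emph{Statist. Probab. Lett.} 85 (2014), 114--121.
\bibitem{qiujia} G. Qiu and K. Jia, The residual extropy of order statistics, \emph{Statist. Probab. Lett.} 133 (2018), 15--22.
\bibitem{samaniego} F. J. Samaniego, \emph{System Signatures and Their Applications in Engineering Reliability}, Springer, New York, 2007.
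\bibitem{stolarsky} K. B. Stolarsky, Generalizations of the logarithmic mean, \emph{Math. Mag.} 48 (1975), 87--92.
\bibitem{toomaj} A. Toomaj, M. Hashempour and N. Balakrishnan, Extropy: characterizations and dynamic versions, \emph{J. Appl. Probab.} 60 (2023), 1333--1351.
\end{thebibliography}

\end{document}
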